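# Selecting k Paths with the Minimum Longest Path Length in Polynomial Time: How Much Extra Capacity Is Needed

Claude

*Autonomous unpublished manuscript*

## Abstract

Aoki and Nakamura studied how to learn $k$ source–sink paths in a capacitated directed graph with independent random edge times, so that the slowest path is as fast as possible in expectation. Their learner uses exhaustive search, and they asked for efficient approximation algorithms with regret guarantees. We answer this question for arbitrary directed graphs, distributions and $k$.

The answer depends on the factor $\beta$ by which capacities may be exceeded. Let $m$ be the number of edges. Under standard complexity assumptions, the best polynomial-time ratio is $k$ for $\beta=1$. It is a constant for $\beta=2$, and its limit for large constant $\beta$ lies between $3/2$ and $2$. Ratio $1+\varepsilon$ is achievable with $\beta=O(\ln m/\ln\ln m)$ and requires $\beta\ge(\ln m)^{1-O(\varepsilon)}$. This logarithmic barrier is caused by randomness, since $\beta=O(1/\varepsilon)$ suffices for deterministic times. The algorithms give semi-bandit learners with $\tilde O(\sqrt n)$ approximation regret, and the lower bounds apply to learners too.

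## 1 Introduction

A file that is split over several routes of a network is delivered when its last piece arrives. The routes should therefore be chosen to make the slowest one fast. When delays are random, this choice depends on their distributions and not only on their means.

Aoki and Nakamura [1] formulated the task as a semi-bandit problem and bounded the regret of their algorithm SDCB-MMLP. In each round, that algorithm searches all feasible sets of $k$ paths and processes all past samples. They left open the design of efficient approximation algorithms, and of a learner that uses them.

With rigid capacities, nothing beats the factor $k$ obtained by minimizing the sum of the means. We therefore ask how much spare capacity is needed to compete with the optimum of the original network. For deterministic times, a constant factor already gives a nearly optimal delay (Section 3).

Random times behave differently. Let an edge of *colour* $c$ take time $1$ with probability $\rho_c$, time $1/2$ with probability $\sigma_c$, and time $0$ otherwise. Suppose that $\rho_c\sigma_c$ is the same for all colours and is well below $1/k$. Two edges of one colour then add up to $3/2$ too rarely to affect the slowest of $k$ paths. For two different colours, one of $\rho_c\sigma_{c'}$ and $\rho_{c'}\sigma_c$ can be far above $1/k$. A good path must keep to one colour, so a single source–sink pair behaves like many commodities.

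In this study we give an approximation scheme for all directed graphs that uses a logarithmic factor of extra capacity. We use the effect above to prove that the exponent of this logarithm is optimal as $\varepsilon\to0$. We also treat smaller capacity factors. Table 1 lists the results.

**Table 1.** Polynomial-time ratios when capacities may be exceeded by a factor $\beta$.

| $\beta$ | Achievable (Section 3, Theorem 5.3) | Hard (Theorem 6.3) |
|---|---|---|
| $1$ | $k$ | below $k$ |
| $2$ | $40$ | below $3/2$ |
| large constant | $2+\varepsilon$ | below $3/2$ |
| $(\ln m)^{1-O(\varepsilon)}$ | $2+\varepsilon$ | $1+\varepsilon$ |
| $O(\ln m/\ln\ln m)$ | $1+\varepsilon$ | |

## 2 Related Work

The learner of [1] builds on the SDCB policy of Chen et al. [2], which allows approximation oracles and discretized observations. Hu and Ghuge [3] and Zhuo and Nagarajan [4] recently gave sharper reductions from learning to offline optimization. These reductions assume that an offline algorithm is available. Our contribution is to supply such algorithms and to determine their limits. Our regret analysis follows [1, 2].

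For deterministic times, Li, McCormick and Simchi-Levi [5] proved that the problem is strongly NP-hard and that factor $2$ is optimal for two paths in directed graphs. The first row of Table 1 is a routine extension of their result, for which we claim no novelty. Bhaskar et al. [6] give an $O(\ln k)$-approximation for series-parallel graphs.

For routing many source–sink pairs, randomized rounding [7] gives congestion $O(\ln m/\ln\ln m)$, and this is essentially optimal [8, 9]. Those lower bounds rely on prescribed pairs. Ours has one source and one sink, and its underlying conflict structure is in the style of [10].

In stochastic load balancing, Kleinberg, Rabani and Tardos [11] obtained a constant ratio by separating large values and using logarithmic moment generating functions as effective sizes; see also [12]. We use both ideas. De et al. [13] gave an approximation scheme for Poisson jobs. For one path with arbitrary distributions, Li and Yuan [14] approximate probabilities to a constant additive error. The maximum of $k$ paths depends on probabilities of order $1/k$, so we need a relative error instead.

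## 3 Problem Formulation

We use the model of [1]. The directed graph $G=(V,E)$ has a source, a sink and $m=|E|$ edges, and parallel edges are allowed. Edge $i$ has an integer capacity $u_i\ge1$ and a distribution $D_i$ on $[0,1]$. Each traversal of $i$ takes an independent time $X_i\sim D_i$. Let $K$ be the largest number of edges on a simple source–sink path.

For a list $\boldsymbol p=(p_1,\dots,p_k)$ of such paths, let $L_j$ be the time of $p_j$ and let $a_i(\boldsymbol p)$ be the number of paths containing $i$. Define
$$
r_{\boldsymbol D}(\boldsymbol p)=\mathbb E\max_jL_j,\qquad
\mathcal F_\beta=\{\boldsymbol p: a_i(\boldsymbol p)\le\beta u_i\text{ for all }i\}.
$$
We assume $\mathcal F_1\ne\emptyset$. Let $\boldsymbol p^\star$ minimize $r=r_{\boldsymbol D}$ over $\mathcal F_1$, and let $r^\star$ be its value.

An **$(\alpha,\beta)$-oracle** is a possibly randomized algorithm that receives an instance with finitely supported rational distributions. It runs in expected time polynomial in $k$ and the input length, and returns $\boldsymbol p\in\mathcal F_\beta$ with $\mathbb E\,r(\boldsymbol p)\le\alpha r^\star$. This offline problem is invariant under scaling, so we change the unit of time freely.

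In the online problem, $\boldsymbol D$ is unknown. In round $t$ the player selects $\boldsymbol p(t)\in\mathcal F_\beta$ and observes the time of every traversal. The $\alpha$-regret is
$$
\mathfrak R^\alpha(n)=\mathbb E\sum_{t=1}^n r(\boldsymbol p(t))-\alpha n r^\star .
$$

A minimum-cost flow gives $\boldsymbol p_0\in\mathcal F_1$ with the least total mean time $r_0$, and
$$
r^\star\le r(\boldsymbol p_0)\le r_0\le kr^\star. \tag{1}
$$
This is a $(k,1)$-oracle. It is optimal when $r_0=0$, so our other oracles assume $r_0>0$.

For deterministic times and an integer $\beta\ge2$, repeat each of the $\lceil k/\beta\rceil$ shortest paths of $\boldsymbol p_0$ at most $\beta$ times. Each has length at most $r_0/(k-k/\beta)$, which gives ratio $\beta/(\beta-1)$.

## 4 Proposed Method

We describe the learner and then two offline methods. Throughout, $1/\varepsilon$ is a sufficiently large integer, and the constants in $O(\varepsilon)$ are absolute.

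### 4.1 The learner

Observations are rounded down to the grid consisting of $0$ and the numbers $(1+\varepsilon)^{-j}\ge1/(Kn)$, $j\ge0$. Let $T_i$ be the number of observations of edge $i$, and let $\hat F_i$ be their empirical CDF, initially zero. Put $\Gamma=\lceil\ln(2mkKn)\rceil$. Set $c_i=1$ if $T_i<\Gamma$. Otherwise, let $c_i$ be the least integer power of two that is at least $\sqrt{\Gamma/T_i}$.

> **Algorithm 1 (SDCB-AUG).** For $t=1,\dots,n$:
> 1. Let $\bar D_i$ have CDF $\min\{\hat F_i(x)+c_i,1\}$ on $[0,1]$.
> 2. Call the oracle on $\bar{\boldsymbol D}$ and play its answer $\boldsymbol p(t)$.
> 3. Round the observed times and update $T_i$, $\hat F_i$ and $c_i$.

### 4.2 The flow oracles

For $\lambda>0$ and $H\ge0$, define
$$
\psi_i=\lambda^{-1}\ln\mathbb E e^{\lambda\min(X_i,H)},\qquad \chi_i=k\,\mathbb E(X_i-H)_+ ,
$$
and extend both additively to paths. Jensen's inequality, applied to the truncated times, shows that any $k$ paths satisfy
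$$
r(\boldsymbol p)\le\frac{\ln k}{\lambda}+\max_j\psi(p_j)+\frac1k\sum_j\chi(p_j). \tag{2}
$$

A flow oracle computes an integral minimum-cost flow with capacities $u_i$ and costs $\psi_i+\chi_i$. It keeps some cheap paths of the flow and repeats them until there are $k$. It tries several parameter values and returns the answer with the smallest bound (2). The details are in the proof of Theorem 5.3, where the estimates leave room for rounding the costs to rationals.

### 4.3 The sketch oracle

By (1), one of $O(\ln(2k))$ units of time makes $1\le r^\star\le2$. We try them all. For each unit, set
$$
H=1/\varepsilon,\qquad \delta=\varepsilon^4/26,\qquad \eta=\varepsilon^2/k,\qquad \mathcal X=\{0,\varepsilon,\dots,6H-\varepsilon\}.
$$
Obtain $\tilde X_i$ from $X_i$ by replacing values above $H$ with $0$ and rounding values in $(\delta,H]$ up to multiples of $\varepsilon\delta$. Put $\xi_i=\mathbb E[X_i;X_i>H]$. Write $\tilde L$ and $\tilde r$ for walk times and the objective under these modified times.

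A *sketch graph* is a directed acyclic graph with a root and terminals. Its arcs may be labelled with edges of $G$, and the labels on each root–terminal path spell a source–sink walk. Each terminal $\tau$ carries numbers $g_\tau(x)\in[0,1]$ for $x\in\mathcal X$.

Take the sketch graph of Lemma 5.1 and delete the terminals with $g_\tau(2H)>1/2$. For a unit flow $f$ from the root to the terminals, let $f_\tau$ be the flow into $\tau$ and let $f(i)$ be the total flow on arcs labelled $i$. Put $\varphi(z)=1-(1-\min\{z,1\})^k$. Subject to $kf(i)\le u_i$ for all $i$, we minimize
$$
\Phi(f)=\varepsilon\sum_{x\in\mathcal X}\varphi\Big(\sum_\tau f_\tau g_\tau(x)\Big)+8Hk\sum_\tau f_\tau g_\tau(2H)^2+k\sum_i\xi_if(i). \tag{3}
$$

To do this, enumerate upper bounds in multiples of $\eta$ for the $6/\varepsilon^2$ arguments of $\varphi$. For each choice, minimize the last two terms by linear programming. Since $\varphi$ is nondecreasing and $k$-Lipschitz, the best of these polynomially many solutions is within $6\varepsilon$ of the minimum.

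Among all units, keep the flow whose $\Phi$ is smallest in the original unit. Draw $k$ independent walks from a path decomposition of this flow and erase their cycles. Repeat the draw until the capacity bounds (4) below hold.

## 5 Upper Bound

We use two lemmas. The first compresses the tail probabilities of all paths into a graph of polynomial size, with relative accuracy at the scale $1/k$.

**Lemma 5.1.** For fixed $\varepsilon$, a sketch graph with the following properties can be built in polynomial time.

1. If a path from the root to $\tau$ spells the walk $w$, then $\mathbb P(\tilde L(w)>x)\le g_\tau(x)$ for all $x\in\mathcal X$.
2. Every simple source–sink path $p$ is spelled by a path to some $\tau$ such that, for all $x\in\mathcal X$,
$$g_\tau(x)\le(1+O(\varepsilon))\,\mathbb P(\tilde L(p)>x-\varepsilon)+2\eta .$$

*Proof.* See Appendix A. ∎

**Lemma 5.2.** Let $L$ be a sum of independent, finitely supported variables in $[0,H]$.

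1. If $\theta\ge H$, then $\mathbb P(L>(2j+1)\theta)\le\mathbb P(L>\theta)^{j+1}$ for all integers $j\ge0$.
2. If $\theta\ge0$, $w>0$ and $\Theta=\theta+H+w$, then
$$\inf_{\lambda\ge0}\mathbb Ee^{\lambda(L-\Theta)}\le\frac{5\Theta}{w}\,\mathbb P(L>\theta).$$

*Proof.* See Appendix B. ∎

**Theorem 5.3.** The following oracles exist for every fixed $\varepsilon>0$.

1. A $(40,2)$-oracle.
2. A $(2+\varepsilon,\beta_\varepsilon)$-oracle, where $\beta_\varepsilon$ depends only on $\varepsilon$.
3. An oracle with ratio $1+\varepsilon$ whose output satisfies, for every edge $i$ and with absolute constants,
$$
a_i(\boldsymbol p)\le u_i\cdot O\Big(\frac{\ln m}{\ln\ln m}\Big)\quad\text{and}\quad a_i(\boldsymbol p)\le u_i+O\big(\sqrt{u_i\ln m}+\ln m\big). \tag{4}
$$

In particular, part 3 is a $(1+\varepsilon,1+\varepsilon)$-oracle when all capacities exceed a suitable constant times $\varepsilon^{-2}\ln m$.

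*Proof.* It is enough to obtain $O(\varepsilon)$ in place of $\varepsilon$. Let $L_j^\star$ be the time of $p_j^\star$, let $F$ be the CDF of $\max_jL_j^\star$, and put $h=-\ln F$. Independence and the inequality $\sum_i(X_i-H)_+\le(\sum_iX_i-H)_+$ give
$$
\sum_j\mathbb P(L_j^\star>x)\le h(x),\qquad \frac1k\sum_j\chi(p_j^\star)\le\int_H^\infty h(x)\,dx. \tag{5}
$$

**Part 1.** For $k\le40$, use (1). Otherwise try the values $\theta=2r_0(19/20)^j$ for $0\le j\le O(\ln k)$. One of them satisfies $2r^\star\le\theta\le\frac{40}{19}r^\star$. Take $H=\theta$ and $\lambda=\ln k/(4\theta)$.

For $x\ge\theta$ we have $1-F(x)\le1/2$, and hence $h(x)\le2\ln2\,(1-F(x))$. Thus $h(\theta)<0.7$ and $\int_\theta^\infty h<0.7\theta$. By (5), all but $1.4\sqrt k\le k/4$ optimal paths have $\mathbb P(L^\star_j>\theta)\le1/(2\sqrt k)$.

Let $L$ be the sum of the truncated times on such a path. Since $e^{2\lambda\theta}=\sqrt k$, Lemma 5.2(1) gives
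$$
\mathbb Ee^{\lambda L}\le e^{\lambda\theta}\sum_{j\ge0}\big(\sqrt k\,\mathbb P(L>\theta)\big)^j\le2e^{\lambda\theta}.
$$
Therefore its $\psi$-value is at most $\theta+4\theta\ln2/\ln k<1.8\theta$.

It follows that a minimum-cost flow of value $\lceil3k/4\rceil$ costs at most $2.5k\theta$. Each of its $\lceil k/2\rceil$ cheapest paths costs at most $2.5k\theta/(k/4)=10\theta$. Use each of them at most twice. The bound (2) is then at most $4\theta+10\theta+5\theta\le40r^\star$.

**Part 2.** If $k$ is below a constant $k_0(\varepsilon)$, use part 3, whose output lies in $\mathcal F_{k_0}$. Otherwise assume $1\le r^\star\le2$, by trying all units.

Let $\theta$ and $H$ be the least nonnegative multiples of $\varepsilon$ with $h(\theta)\le\ln(1/\varepsilon)$ and $h(H)\le1$. Then $\theta\le H\le4$. Put $\Xi=\int_H^\infty h$. We have three estimates:

- $1-F(x)\ge1-\varepsilon$ for $x<\theta-\varepsilon$;
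- $1-F(x)\ge1/2$ for $x<H-\varepsilon$;
- $1-F(x)\ge h(x)/2$ for $x\ge H$.

Consequently $\Xi\le4$, and
$$
\theta+H+\Xi\le2\varepsilon+\int_0^\infty\big(\mathbb 1\{x<\theta-\varepsilon\}+\mathbb 1\{x<H-\varepsilon\}+h(x)\mathbb 1\{x\ge H\}\big)dx\le2\varepsilon+\frac{2r^\star}{1-\varepsilon}. \tag{6}
$$

By (5) and Markov's inequality, at least $\varepsilon k/5$ optimal paths have $\chi\le\Xi+\varepsilon$. At least $\varepsilon k/10$ of these also have $\mathbb P(L_j^\star>\theta)\le10\ln(1/\varepsilon)/(\varepsilon k)$. Apply Lemma 5.2(2) with $w=\varepsilon$ to the truncated times of such a path $p$. For $k\ge k_0$, the resulting bound is less than $k^{-(1-\varepsilon)}$. Hence some $\lambda>0$ satisfies
$$
\psi(p)+(1-\varepsilon)\frac{\ln k}{\lambda}\le\theta+H+\varepsilon .
$$

In particular $\ln k/\lambda=O(1)$. Round this quantity up to a multiple of $\varepsilon$. This does not increase $\psi$, because $\psi$ is nondecreasing in $\lambda$. Only $O(1/\varepsilon)$ values of $\lambda$ remain. By (6), for one of them at least $k'=\lceil c\varepsilon^2k\rceil$ optimal paths satisfy
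$$
\psi(p)+\chi(p)\le W:=2r^\star+O(\varepsilon)-\frac{\ln k}{\lambda},
$$
where $c>0$ is an absolute constant.

The oracle tries all $O(\varepsilon^{-2})$ pairs $(\lambda,H)$ and computes a minimum-cost flow of value $k'$. For the right pair, the average path cost is at most $W=O(1)$. An $\Omega(\varepsilon)$ fraction of the paths cost at most the average plus $\varepsilon$. Group these by $\lfloor\psi/\varepsilon\rfloor$. The largest group has $\Omega(\varepsilon^4k)$ paths, and within it $\max\psi+\max\chi\le W+2\varepsilon$.

Repeat each path of this group $O(\varepsilon^{-4})$ times, and discard any trial that would need more repetitions. The bound (2) is $2r^\star+O(\varepsilon)$.

**Part 3.** If $m<1/\varepsilon$, there are constantly many paths, each with constantly many edges. We can then enumerate their multiplicities and evaluate $r$ exactly. Otherwise we use the sketch oracle. Its analysis has three steps.

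*(A) For every unit and every feasible $f$, one draw has expected objective at most $\Phi(f)$.*

Erasing cycles cannot increase the objective. Values above $H$ add at most the last term of (3). For the modified times of the drawn walks,
$$
\mathbb E\max_j\tilde L_j\le\varepsilon\sum_{x\in\mathcal X}\mathbb P(\max_j\tilde L_j>x)+\sum_j\mathbb E(\tilde L_j-6H)_+ .
$$
When the random choice of walk is included, the $\tilde L_j$ are independent and identically distributed. Lemma 5.1(1) therefore bounds the first sum by the first term of (3).

For a walk ending at $\tau$, Lemma 5.2(1) with $\theta=2H$ gives
$$
\mathbb E(\tilde L-6H)_+\le4H\sum_{j\ge1}g_\tau(2H)^{j+1}\le8Hg_\tau(2H)^2 .
$$
This accounts for the second term of (3).

*(B) If $1\le r^\star\le2$, some feasible $f$ has $\Phi(f)\le r^\star+O(\varepsilon)$.*

With probability at least $1-2\varepsilon$, no traversal in $\boldsymbol p^\star$ exceeds $H$. Given this event, the times are independent and each stochastically dominates $X_i\mathbb 1\{X_i\le H\}$. This event thus contributes at least $(1-2\varepsilon)\tilde r(\boldsymbol p^\star)/(1+\varepsilon)$ to $r^\star$. The events on which exactly one traversal exceeds $H$ contribute at least $(1-2\varepsilon)\sum_ia_i(\boldsymbol p^\star)\xi_i$. Hence
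$$
\tilde r(\boldsymbol p^\star)+\sum_ia_i(\boldsymbol p^\star)\xi_i\le r^\star+O(\varepsilon). \tag{7}
$$

For each $j$, send $1/k$ along the path that Lemma 5.1(2) provides for $p_j^\star$, ending at $\tau_j$. By (7), $\mathbb P(\max_j\tilde L_j^\star>H)=O(\varepsilon)$. The argument for (5) then gives $\sum_jg_{\tau_j}(2H)=O(\varepsilon)$. So no $\tau_j$ was deleted, the flow is feasible, and the second term of (3) is $8H\cdot O(\varepsilon^2)=O(\varepsilon)$.

Let $q(x)=\frac1k\sum_j\mathbb P(\tilde L_j^\star>x-\varepsilon)$. The AM–GM inequality gives $\varphi(q(x))\le\mathbb P(\max_j\tilde L_j^\star>x-\varepsilon)$. The function $\varphi$ is concave and $k$-Lipschitz, and it vanishes at $0$. The first term of (3) is therefore at most
$$
\varepsilon\sum_{x\in\mathcal X}\big[(1+O(\varepsilon))\varphi(q(x))+2k\eta\big]\le(1+O(\varepsilon))\big(\tilde r(\boldsymbol p^\star)+2\varepsilon\big)+12\varepsilon .
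$$
Together with (7), this proves (B).

*(C) Capacities.*

In one draw, $a_i(\boldsymbol p)$ is binomial with mean at most $u_i$. For $\beta\ge e$ we have $\mathbb P(a_i\ge\beta u_i)\le(e/\beta)^\beta$. By this bound and Bernstein's inequality, (4) fails for some edge with probability at most $1/m\le\varepsilon$. So the expected number of draws is constant. Conditioning on success multiplies the expected objective by at most $1/(1-\varepsilon)$. ∎

For the regret bound we use the following inequality.

**Lemma 5.4 (DKW inequality [15]).** The empirical CDF $\hat F$ of $l$ independent samples with CDF $F$ satisfies $\mathbb P(\sup_x|\hat F(x)-F(x)|>c)\le2e^{-2lc^2}$.

**Theorem 5.5.** With an $(\alpha,\beta)$-oracle, SDCB-AUG always plays in $\mathcal F_\beta$ and satisfies
$$
\mathfrak R^{(1+\varepsilon)\alpha}(n)=O\big(\sqrt{mkKn\Gamma}+mk\big).
$$
For fixed $\varepsilon$, its expected time per round is polynomial in $m$, $k$ and $\ln n$.

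*Proof.* Each edge needs $O(\varepsilon^{-1}\ln(2Kn))$ counters, and capacities may be capped at $k$. This gives the time bound.

Let $\boldsymbol D'$ consist of the laws of the rounded observations, with CDFs $F'_i$. Then $r_{\boldsymbol D'}\le r_{\boldsymbol D}\le(1+\varepsilon)r_{\boldsymbol D'}+2/n$. Let $\mathcal E_t$ be the event that $\sup_x|\hat F_i-F_i'|>c_i$ for some $i$ at the start of round $t$.

*(A) Rounds in which $\mathcal E_t$ occurs.* Lemma 5.4 and a union bound over edges and sample sizes give $\mathbb P(\mathcal E_t)\le2mkn\,e^{-2\Gamma}\le1/(Kn)$. These rounds contribute at most $1$.

*(B) The other rounds.* Here $D'_i$ stochastically dominates $\bar D_i$, and their means differ by at most $2c_i$. Coupling each traversal by quantiles shows that, for every $\boldsymbol p$,
$$
0\le r_{\boldsymbol D'}(\boldsymbol p)-r_{\bar{\boldsymbol D}}(\boldsymbol p)\le2\sum_ia_i(\boldsymbol p)c_i .
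$$
Given the past, the oracle ensures $\mathbb E\,r_{\bar{\boldsymbol D}}(\boldsymbol p(t))\le\alpha r_{\bar{\boldsymbol D}}(\boldsymbol p^\star)\le\alpha r^\star$. It remains to sum $a_ic_i$ over edges and rounds.

For edge $i$, the rounds with $T_i<k$ contribute at most $2k$. In later rounds $a_i\le T_i$, so
$$
a_ic_i\le2a_i\sqrt{\Gamma/T_i}\le5\sqrt\Gamma\,\big(\sqrt{T_i+a_i}-\sqrt{T_i}\big).
$$
This telescopes. The final counts sum to at most $kKn$, so the Cauchy–Schwarz inequality completes the proof. ∎

## 6 Lower Bound

### 6.1 A graph on which limited extra capacity fails

We use the following standard consequence of the PCP theorem [16] and parallel repetition [17], applied to 3SAT with five occurrences per variable [18].

**Lemma 6.1.** There is an integer $c_0\ge1$ with the following property. Given $\rho\in(0,1/2)$ and a 3SAT formula of size $N$, one can construct in time $N^{O(\ln(1/\rho))}$ a system of constraints, each on two distinct variables. Every variable has at most $\rho^{-c_0}$ values and occurs in at most $\rho^{-c_0}$ constraints. If the formula is satisfiable, so is the system. Otherwise, every assignment satisfies at most a $\rho$ fraction of the constraints.

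**Lemma 6.2.** Fix an integer $d\ge1$ and $\zeta\in(0,1)$. Given a 3SAT formula of size $N$ and an integer $\beta\ge2$, one can construct an instance in time
$$
\exp\big(O(\beta^{1+9c_0/d}\ln\beta+\ln\beta\ln N)\big), \tag{8}
$$
and this expression also bounds $m$ and $k$. The graph is acyclic, all capacities are $1$, and all times are multiples of $1/(2d)$ in $[0,1]$. The instance comes with a list of source–sink paths, called *wires*, such that the following hold.

1. If the formula is satisfiable, then $\mathcal F_1\ne\emptyset$ and $r^\star\le1+\zeta$.
2. If at least half of the paths of $\boldsymbol p$ are not wires, then $r(\boldsymbol p)\ge1+\frac1{2d}-\zeta$.
3. If the formula is unsatisfiable, then in every $\boldsymbol p\in\mathcal F_\beta$ at least half of the paths are not wires.

*Proof.* Apply Lemma 6.1 with $\rho=1/(2\beta^3)$, and let $q$ be the number of constraints.

*The graph.* Create one wire for each constraint and each pair of values satisfying it. A wire thus gives values to two variables, and at most $\Delta=\rho^{-3c_0}$ wires involve any one variable. A *conflict* consists of a variable and $\beta+1$ wires that give it pairwise different values. Each wire belongs to at most $2\Delta^\beta$ conflicts.

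For each conflict, create a *shared edge* of time $0$ with two new endpoints. Order these edges arbitrarily. Realize each wire as a source–sink path that visits the shared edges of its conflicts in this order, joined by new *private edges*. A wire has at least one and at most $\ell=2\Delta^\beta+1$ private edges.

Colour the wires greedily with $2\Delta$ colours, so that wires with a common variable have different colours. Private edges inherit the colour of their wire. A source–sink path that is not a wire changes wires at a shared edge. It therefore contains private edges of two different colours.

Set
$$
R=\lceil(2\Delta)^{1/d}\rceil,\quad M=2d\ell^2\lceil1/\zeta\rceil,\quad A=\ell M^{3R},\quad z=qM(4A)^{2d+4},\quad k=z^{2d+3}.
$$
The final graph consists of $k/q$ copies of this graph, sharing only the source and the sink. Since $\ln M=O(\beta\ln\beta)$ and $R=O(\beta^{9c_0/d})$, the bound (8) holds.

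*The times.* We use integer times and divide them by $2d$ at the end. Identify the colours with distinct vectors $(c_1,\dots,c_d)\in\{0,\dots,R-1\}^d$, and put $c_{2d+1-s}=-c_s$ for $s\le d$. A private edge of colour $c$ has
$$
\mathbb P(X=s)=z^{-(s+1)}M^{3c_s-1}\qquad(s=1,\dots,2d),
$$
and takes the value $0$ otherwise. These probabilities sum to less than $1$. For two edges of colours $c$ and $c'$,
$$
\mathbb P(X=s,\ X'=2d+1-s)=\frac{M^{3(c_s-c'_s)-2}}{k}. \tag{9}
$$

*Property 1.* A satisfying assignment selects one wire for each constraint. No two selected wires share a conflict, because they agree on common variables. Taking them in all copies gives $k$ edge-disjoint paths.

We bound $\mathbb E(L-2d)_+$ for one wire. Suppose its nonzero times are $s_1,\dots,s_j$, in order, and put $\nu=\sum_l(s_l+1)$. If $L>2d$, then $j\ge2$ and $\nu\ge2d+3$.

Equality requires $j=2$ and $L=2d+1$. By (9), this case contributes at most $2d\ell^2/(kM^2)\le1/(kM)$.

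For a larger $\nu$ there are at most $2^\nu$ sequences. Each has probability at most $A^jz^{-\nu}\le(A/z)^\nu$, and each has $L\le2^\nu$. These cases contribute at most
$$
\sum_{\nu\ge2d+4}(4A/z)^\nu\le\frac{2(4A)^{2d+4}}{zk}\le\frac2{kM}.
$$
Summing over the $k$ wires gives $r^\star\le2d+3/M\le2d+\zeta$.

*Property 2.* If $c\ne c'$, antisymmetry gives an $s$ with $c_s\ge c_s'+1$. By (9), a path that is not a wire has time at least $2d+1$ with probability at least $M/k$. The path times are independent, so $k/2$ such paths give
$$
r(\boldsymbol p)\ge(2d+1)(1-e^{-M/2})\ge2d+1-\zeta .
$$

*Property 3.* Fix $\boldsymbol p\in\mathcal F_\beta$ and one copy. Let $U$ be the set of distinct wires of this copy that occur in $\boldsymbol p$. These wires give each variable at most $\beta$ values, since otherwise a shared edge would carry $\beta+1$ paths.

Assign each variable one of these values independently and uniformly, or any value if it has none. Each wire of $U$ agrees with the assignment with probability at least $\beta^{-2}$. Distinct agreeing wires belong to distinct satisfied constraints. Hence $|U|\le\beta^2\rho q$.

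A wire has a private edge, so it occurs at most $\beta$ times. The copy therefore holds at most $\beta^3\rho q=q/2$ wires, counted with multiplicity. There are $k/q$ copies. ∎

### 6.2 Hardness for oracles and learners

**Theorem 6.3.**

1. For every $k\ge2$ and $\alpha<k$, an $(\alpha,1)$-oracle for $k$ paths implies $\mathrm{NP}=\mathrm{RP}$.
2. For all constants $\beta$ and $\alpha<3/2$, an $(\alpha,\beta)$-oracle implies $\mathrm{NP}=\mathrm{RP}$. This holds even for times in $\{0,\frac12,1\}$.
3. There is an absolute constant $C$ such that, for every $0<\varepsilon<1/C$, a $\big(1+\varepsilon,(\ln m)^{1-C\varepsilon}\big)$-oracle implies that NP has randomized quasi-polynomial-time algorithms.

Parts 2 and 3 hold for acyclic graphs with unit capacities. Each conclusion also follows from a learner with the same parameters $(\alpha,\beta)$ that runs in time $\mathrm{poly}(m,k,n)$ and has $\mathfrak R^\alpha(n)\le\mathrm{poly}(m,k)\,n^{1-\kappa}$ for a constant $\kappa>0$.

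*Proof.* **Part 1.** It is NP-hard to decide whether a directed graph has edge-disjoint paths $s_1\to t_1$ and $s_2\to t_2$ [19]. We may assume that no edge enters $s_1$ or $s_2$ and no edge leaves $t_1$ or $t_2$. Add the edges $s_1\to t_2$ and $s_2\to t_1$, which do not change the answer.

Take $k-1$ copies, and add edges $e_1,\dots,e_k$ of time $1$. The edge $e_1$ leaves the source and $e_k$ enters the sink. In copy $j$, the edge $e_j$ enters $s_1$ and $e_{j+1}$ leaves $t_2$. Also join the source to each $s_2$, and each $t_1$ to the sink. All other times are $0$, and all capacities are $1$.

Any $k$ edge-disjoint paths use every edge leaving the source. By induction, two of them pass through each copy. In a yes-instance, each path can be routed to use exactly one $e_j$, so $r^\star=1$. In a no-instance, the path entering at $s_1$ always leaves at $t_2$, so every feasible solution has value $k$. Accept when the oracle's answer has value below $k$. By Markov's inequality, a yes-instance is accepted with probability at least $1-\alpha/k$.

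**Parts 2 and 3.** Choose $d$ with $\alpha<1+\frac1{2d}$, and choose $\zeta$ with $\alpha(1+\zeta)<1+\frac1{2d}-\zeta$. Build the instance of Lemma 6.2. Reject if $\mathcal F_1=\emptyset$, which a maximum flow detects. Otherwise call the oracle, and accept if more than half of its paths are wires.

By property 3, an unsatisfiable formula is never accepted. By properties 1 and 2 and Markov's inequality, a satisfiable formula is accepted with constant probability. Stopping the oracle after a large constant times its expected running time preserves both facts.

For part 2, take $d=1$ and round $\beta$ up to an integer of at least $2$. The bound (8) is then polynomial in $N$.

For part 3, take $C=72c_0$, $d=\lfloor1/(4\varepsilon)\rfloor$ and $\beta=\lceil\ln N\rceil$. Then $9c_0/d\le C\varepsilon<1$, so (8) is quasi-polynomial in $N$. For large $N$,
$$
(\ln m)^{1-C\varepsilon}=O\big(\beta^{1-C^2\varepsilon^2}\ln\beta\big)\le\beta .
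$$
The oracle's answer therefore lies in $\mathcal F_\beta$, as required.

**Learners.** Simulate the learner on the constructed instance and return the action of a uniformly random round. Its expected objective is $\alpha r^\star+\mathfrak R^\alpha(n)/n$. A horizon polynomial in $m$ and $k$ makes the second term smaller than half of the constant gap in each argument above. ∎

## 7 Conclusion

We gave polynomial-time algorithms and learners for selecting $k$ paths with a small expected longest time in any directed graph. Doubling the capacities lowers the approximation ratio from $k$ to a constant. A logarithmic factor lowers it to $1+\varepsilon$. Under the assumption in Theorem 6.3, no smaller power of the logarithm works for every $\varepsilon$.

Three questions remain. The limiting ratio for constant $\beta$ is located only within $[3/2,2]$. For fixed $\varepsilon$, there is a gap between $(\ln m)^{1-O(\varepsilon)}$ and $\ln m/\ln\ln m$. Finally, the degree of the sketch oracle's running time grows rapidly with $1/\varepsilon$, whereas the $(40,2)$-oracle needs only $O(\ln k)$ minimum-cost flows. A scheme that is both fast and accurate would be useful.

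## Appendix A Proof of Lemma 5.1

A plain Chernoff bound is too loose when a few large values dominate a sum. We show that it becomes accurate after conditioning on which large values occur. We do not condition on where they occur, and this keeps the number of cases constant.

Fix a walk with modified times $Y_1,\dots,Y_l$. Call a value above $\delta$ a *jump*. There are only constantly many possible jump values. Let the *pattern* $B$ be the multiset of jumps that occur, let $|B|$ be their sum, and let $S$ be the sum of the other values. Thus $\tilde L=|B|+S$. Define
$$
Z_b(\lambda)=\mathbb E[e^{\lambda S};B=b].
$$
When $\mathbb P(B=b)>0$, let $Q_{b,\lambda}$ be the law with density $e^{\lambda S}\mathbb 1\{B=b\}/Z_b(\lambda)$.

### A.1 Conditional variance

**Lemma A.1.** Under $Q_{b,\lambda}$, we have $\operatorname{Var}S\le\delta\,\mathbb ES$.

*Proof.* List the elements of $b$ as $v_1,\dots,v_R$. Give an injection $\pi:\{1,\dots,R\}\to\{1,\dots,l\}$ the weight
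$$
\prod_{s=1}^R\mathbb P(Y_{\pi(s)}=v_s)\prod_{i\notin\operatorname{im}\pi}\mathbb E[e^{\lambda Y_i};Y_i\le\delta].
$$
Every placement of the jumps corresponds to the same number of injections. So, under $Q_{b,\lambda}$, the set $J$ of jump positions is the image of an injection drawn in proportion to its weight. Given $J$, the other values are independent, and their laws do not depend on $J$. Hence $S$ has the law of $\sum_iN_iW_i$, where $N_i=\mathbb 1\{i\notin J\}$ and the $W_i\in[0,\delta]$ are independent of each other and of $J$.

We show that $\operatorname{Cov}(N_i,N_j)\le0$ for $i\ne j$, using the alternating-path argument known from monomer–dimer systems [20]. View injections as matchings. Suppose that $\pi$ covers both $i$ and $j$, and that $\pi'$ covers neither. In their union, the component of $i$ is an alternating path. Every later position on this path is entered by an edge of $\pi'$, so the path avoids $j$.

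Exchange the two matchings along the path. The first now covers $j$ but not $i$, and the second covers $i$ but not $j$. The product of their weights is unchanged, and a second exchange undoes the first. Therefore, writing $Q=Q_{b,\lambda}$,
$$
Q(i,j\in J)\,Q(i,j\notin J)\le Q(i\notin J,\,j\in J)\,Q(i\in J,\,j\notin J).
$$
This is the claimed covariance inequality. It follows that $\operatorname{Var}S\le\sum_i\mathbb E[N_iW_i^2]\le\delta\,\mathbb ES$. ∎

### A.2 Accuracy of the conditional Chernoff bound

Put $\Lambda=(2/\varepsilon)\ln(1/\eta)$, and let $\mathcal L$ be the set of multiples of $\varepsilon/(6H)$ in $[0,\Lambda]$. For $x\in\mathcal X$ and numbers $\lambda_{x,b}\ge0$, define
$$
g(x)=\mathbb P(|B|>x)+\sum_{|b|\le x}e^{-\lambda_{x,b}(x-|b|)}Z_b(\lambda_{x,b}). \tag{10}
$$

**Lemma A.2.** Every choice of the $\lambda_{x,b}$ gives $\mathbb P(\tilde L>x)\le g(x)$. Some choice from $\mathcal L$ gives
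$$
g(x)\le e^\varepsilon\Big(\frac{\mathbb P(\tilde L>x-\varepsilon)}{1-\varepsilon}+\eta\Big).
$$

*Proof.* The first claim is Markov's inequality. For the second, fix $b$ with $|b|\le x$ and $\mathbb P(B=b)>0$, and put $y=x-|b|\in[0,6H]$. The mean $\mu(\lambda)=(\ln Z_b)'(\lambda)$ of $S$ under $Q_{b,\lambda}$ is continuous and nondecreasing. One of three cases holds.

*Case 1: $\mu(\Lambda)\le y-\varepsilon/2$.* Integrating $\mu$ gives
$$
e^{-\Lambda y}Z_b(\Lambda)\le e^{-\Lambda\varepsilon/2}Z_b(0)=\eta\,\mathbb P(B=b).
$$

*Case 2: $\mu(0)\ge y-\varepsilon/2$.* Put $w=\mu(0)-y+\varepsilon\ge\varepsilon/2$. Lemma A.1 and Chebyshev's inequality give
$$
Q_{b,0}(S\le y-\varepsilon)\le\frac{\delta(w+6H)}{w^2}\le\delta\Big(\frac2\varepsilon+\frac{24}{\varepsilon^3}\Big)\le\varepsilon .
$$
So $\lambda=0$ satisfies
$$
(1-\varepsilon)e^{-\lambda y}Z_b(\lambda)\le\mathbb P(B=b,\ S>y-\varepsilon). \tag{11}
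$$

*Case 3: $\mu(\lambda)=y-\varepsilon/2$ for some $\lambda\in(0,\Lambda)$.* Lemma A.1 and Chebyshev's inequality give
$$
Q_{b,\lambda}(y-\varepsilon<S<y)\ge1-24\delta H/\varepsilon^2\ge1-\varepsilon .
$$
On this event $e^{\lambda S}\le e^{\lambda y}$, so (11) holds again.

Since $Z_b$ is nondecreasing and $y\le6H$, rounding $\lambda$ down to $\mathcal L$ multiplies $e^{-\lambda y}Z_b(\lambda)$ by at most $e^\varepsilon$. Summing over $b$ proves the claim. ∎

### A.3 Construction of the sketch graph

*Proof of Lemma 5.1.* We use geometric rounding of states, as in multicriteria shortest paths [21].

There are constantly many pairs $(x,b)$ with $x\in\mathcal X$ and $|b|\le x$. Hence there are $(\ln(2k))^{O_\varepsilon(1)}$ tables $(\lambda_{x,b})$ with entries in $\mathcal L$, up to a constant factor. Fix a table. Associate with a walk the vector whose coordinates are

- $Z_b(\lambda)$, for all patterns with $|b|\le6H$ and all $\lambda$ that equal $0$ or occur in the table;
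- $P=\mathbb P(|B|>6H)$.

This vector has constant dimension. Appending edge $i$ transforms it by
$$
Z_b(\lambda)\leftarrow\mathbb E[e^{\lambda\tilde X_i};\tilde X_i\le\delta]\,Z_b(\lambda)+\sum_{v}\mathbb P(\tilde X_i=v)\,Z_{b-v}(\lambda),
$$
$$
P\leftarrow P+\sum_{|b|\le6H}Z_b(0)\,\mathbb P(\tilde X_i>\delta,\ |b|+\tilde X_i>6H).
$$
Here $v$ ranges over the distinct elements of $b$, and $b-v$ is $b$ with one copy of $v$ removed.

This map is linear with nonnegative coefficients. After each step, round every nonzero coordinate up to a power of $1+\varepsilon/|V|$. We allow one additional power, so that finite-precision arithmetic suffices. After fewer than $|V|$ steps, each computed coordinate is between $1$ and $e^{2\varepsilon}$ times its true value.

A nonzero true coordinate lies between $p_{\min}^{|V|}$ and $e^{\Lambda\delta|V|}$, where $p_{\min}$ is the least positive input probability. Each rounded coordinate therefore takes polynomially many values, and so does the whole vector.

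The nodes of the sketch graph are the tuples (table, number of steps below $|V|$, vertex of $G$, rounded vector). For each table, the root has an unlabelled arc to the node of the empty walk at the source. An arc labelled $i$ applies the rounded update for edge $i$. The terminals are the nodes at the sink.

At a terminal $\tau$, evaluate (10) on the rounded vector, round the result up to a rational within a factor $e^\varepsilon$, and cap it at $1$. This defines $g_\tau(x)$. Formula (10) is a nonnegative linear combination of the coordinates, so both properties follow from Lemma A.2. ∎

## Appendix B Proof of Lemma 5.2

Write $L=\sum_iY_i$.

**Part 1.** This is the stopping argument of Hoffmann-Jørgensen [22]. When a partial sum first exceeds $\theta$, it is at most $2\theta$. Given the stopping index, the remaining sum is independent of the past and is stochastically at most $L$. Hence $\mathbb P(L>x+2\theta)\le\mathbb P(L>\theta)\,\mathbb P(L>x)$ for $x\ge0$. The claim follows by induction.

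**Part 2.** Let $f(x)=\min\{1,(x-\theta)_+/w\}$. If $\mathbb Ef(L)\ge1/2$, then $\mathbb P(L>\theta)\ge1/2$ and $\lambda=0$ works. If $L<\Theta$ surely, the infimum is $0$.

Otherwise, let $Q_\lambda$ be the law tilted by $e^{\lambda L}$, under which the $Y_i$ are still independent. The mean of $f(L)$ under $Q_\lambda$ tends to $1$ as $\lambda\to\infty$. Choose $\lambda$ so that this mean is $1/2$, and put $s=Q_\lambda(\theta<L\le\Theta)$.

Outside the event $\{\theta<L\le\Theta\}$, we have $f(L)\in\{0,1\}$ and $f(L-Y_i)=f(L)$ for every $i$. On this event,
$$
\sum_i\big(f(L)-f(L-Y_i)\big)^2\le\sum_i\frac{Y_i}{w}\le\frac\Theta w .
$$

The Efron–Stein inequality [23, Theorem 3.1] states that a function $U$ of independent variables satisfies $\operatorname{Var}U\le\sum_i\mathbb E(U-U_i)^2$ whenever $U_i$ does not depend on the $i$-th variable. It gives
$$
\frac{1-s}4\le\operatorname{Var}_{Q_\lambda}f(L)\le\frac{s\Theta}w,
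$$
so $s\ge w/(5\Theta)$. Finally,
$$
s\,\mathbb Ee^{\lambda L}=\mathbb E[e^{\lambda L};\theta<L\le\Theta]\le e^{\lambda\Theta}\,\mathbb P(L>\theta),
$$
which proves the claim. ∎
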